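\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newcommand{\AC}{\mathcal A}
\newcommand{\DC}{\mathcal D}
\newcommand{\EC}{\mathcal E}
\newcommand{\FC}{\mathcal F}
\newcommand{\CC}{\mathcal C}
\newcommand{\Ex}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\ep}{\epsilon}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\dyad}[2]{|#1\rangle\langle#2|}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\title{Two-way capacity of the damping-dephasing channel\\ up to a term linear in the damping}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Physical qubits suffer both dephasing and amplitude damping, and damping is often the weaker process. With dephasing probability $p$ and no damping, entanglement can be shared at the optimal rate $1-h(p)$. For fixed $0<p<1/2$, a small damping probability $g$ lowers the reverse coherent information by about $\frac g2\log\frac1g$. We show that this singular loss can be avoided. The two-way capacity of the joint damping-dephasing channel is
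\[
1-h(p)-\tfrac g2\log\tfrac1{p+g}+O(g),
\]
with one absolute constant for all $p$ and $g$. The upper bound follows from a recent converse of Pirandola, and our contribution is a protocol that meets it. With backward classical communication alone, the loss is $O(g)$ for each fixed $0<p<1/2$, with a constant depending on $p$. For $p\le1/10$ it is at most $\frac{3g}4\log\frac1{p+g}+O(g)$, with an absolute constant. The two-way protocol also distills every entangled Bell-diagonal state at its Rains bound, up to a constant times the sum of its two smallest eigenvalues.
\end{abstract}

\section{Introduction}

Classical communication helps two parties share entanglement across a noisy quantum channel. The best rate with free messages from receiver to sender is the backward capacity $\EC_\leftarrow$, and the best rate with free messages in both directions is the two-way capacity $\EC_\leftrightarrow$~\cite{BDSW,LLS}. These capacities are known for few channels. One is the qubit dephasing channel, where both equal $1-h(p)$~\cite{BDSW,Rains}. No physical qubit only dephases, so one would like to know how much of this rate survives a little energy relaxation.

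Siddhu, Abdelhadi, Jochym-O'Connor and Smolin~\cite{SAJS} studied the channel $\FC$ that combines dephasing of probability $p$ with damping of probability $g$. They evaluated its reverse coherent information $I_r$, a lower bound on $\EC_\leftarrow$~\cite{GPLS}. They also gave a two-qubit parity check that removes the damping exactly and beats $I_r$ at large $g$, and they asked how other protocols fare at low noise. At small $g$ each of their two backward strategies pays heavily. The parity check gives up at least half of the rate. The reverse coherent information pays for the locations of all damping events: for fixed $0<p<1/2$,
\begin{equation}
I_r(\FC)=1-h(p)-\frac g2\log\frac1g+O(g).
\label{eq:introRCI}
\end{equation}

Later work improved the achievable rates for pure damping~\cite{AJSS,PirA} and, by numerical search, for Pauli channels~\cite{BPa}. Pirandola obtained stronger upper bounds for pure damping~\cite{PirA} and for $\FC$~\cite{PirB}. For Bell-diagonal states, Barber and Pirandola showed that the Rains bound is not attained once all three Pauli errors are present~\cite{BPb}. To our knowledge, none of these results decides whether a term of order $g\log(1/g)$ belongs to the capacities of $\FC$ when $p>0$.

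In this work we show that it does not, and we find what replaces it. For all $0\le p\le1/2$ and $0<g\le1$,
\begin{equation}
\Big|\,\EC_\leftrightarrow(\FC)-\Big(1-h(p)-\frac g2\log\frac1{p+g}\Big)\Big|\le Cg
\label{eq:main}
\end{equation}
with an absolute constant $C$ (Theorem~\ref{th:main}). For each fixed $0<p<1/2$, backward communication already gives a loss linear in $g$ (Theorem~\ref{th:back}). At such $p$, both capacities therefore exceed $I_r$ by $\frac g2\log\frac1g+O(g)$. This settles to leading order how far the reverse coherent strategy can be improved at weak damping. Theorem~\ref{th:bell} gives the corresponding statement for Bell-diagonal states.

Our protocols detect damping by parity checks, as in~\cite{SAJS}, but place the checks where dephasing has made them free. The two operations we use are due to Vollbrecht and Verstraete~\cite{VV} and to Hostens, Dehaene and De Moor~\cite{HDD}: learning parities at their entropic cost, and measuring locally when this merges two equally likely errors. We also borrow the pairing tree of iterated von Neumann extraction~\cite{Peres} and the binary search of information reconciliation~\cite{BS}. The new step is to choose the parities so that almost every bit flip steers the protocol into a free check that contains it.

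\section{Preliminaries}

\subsection{Entropic quantities and capacities}

Logarithms are base 2 and $h$ is the binary entropy. We use its concavity and the bounds
\begin{equation}
h(a+a')\le h(a)+h(a'),\qquad h(a)\le2\sqrt a,\qquad a\log\tfrac1a\le h(a)\le a\log\tfrac ea .
\label{eq:hfacts}
\end{equation}
The symbol $C$ denotes an absolute constant and $C_p$ a constant depending only on $p$. Their values may change from line to line.

Capacities are measured in ebits per channel use, with vanishing error. Alice is the sender and Bob the receiver. Messages in the permitted directions may be interleaved with channel uses, and $\EC_\leftarrow\le\EC_\leftrightarrow$. We write $E_D(\rho)$ for the two-way distillable entanglement of a state $\rho$.

\subsection{Queries and checks}

Let $\ket\phi=(\ket{00}+\ket{11})/\sqrt2$. The Bell state $(I\otimes X^xZ^z)\ket\phi$ has \emph{label} $(x,z)\in\mathbb F_2^2$. Then $N$ copies of a Bell-diagonal state $\rho$, which we call \emph{sites}, are described by a random label $W=(x,z)\in\mathbb F_2^N\times\mathbb F_2^N$. Let $H=S(\rho)$, so that $W$ has entropy $NH$. For a set $G$ of sites, $x(G)$ and $z(G)$ are sums over $G$ modulo 2, and $\one_G$ is the indicator vector.

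A \emph{query} reveals an affine function of $W$. Such a function is, up to a known sign, the eigenvalue of $\bar P\otimes P$ for a Pauli string $P$. In breeding~\cite{BBPSSW}, Alice and Bob apply $\bar P$ and $P$ controlled on their halves of an ebit, and measure those halves in the $X$ basis. Their outcomes add up to the answer, and the sites are undisturbed.

A \emph{check} of a set $G$ reveals $x(G)$. Both parties apply controlled-not gates from the other sites of $G$ to one site $j\in G$, and measure site $j$ in the $Z$ basis. This uses up one site and leaves the labels $(x_k,z_k+z_j)$ for $k\in G\setminus\{j\}$. The outcome and the remaining labels determine $W$ up to the change $z\mapsto z+\one_G$. We call $G$ \emph{balanced} if this change preserves the probability of $W$.

A \emph{plan} on $N$ sites is a finite sequence of queries and checks, each chosen from a public random seed and the earlier query answers. On every branch of the plan we require that the checked sets be disjoint, and that every query be invariant under $z\mapsto z+\one_G$ for every checked $G$. The \emph{record} consists of the seed and all outcomes so far. Define
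\begin{equation}
\Gamma=\Ex\sum_{\text{checks }G}h\big(\Pr[x(G)=1\mid\text{record before the check}]\big),
\qquad
Y=1-H+\frac{\Gamma-U}{N},
\label{eq:yield}
\end{equation}
where $U$ is the expected number of checked sets that are not balanced. The next lemma is a form of the accounting in~\cite{VV,HDD}.

\begin{lemma}\label{lm:plan}
For every plan, $E_D(\rho)\ge Y$.
\end{lemma}

\begin{proof}
Pad the plan to a fixed length and run $n$ independent copies of it in step. At each step the pending query answers, together with the records, form an i.i.d.\ sequence. A random linear hash therefore identifies the answers with vanishing error, if its length per copy slightly exceeds their conditional entropy~\cite{SW}. Each hash bit is itself a query and costs one borrowed ebit. It can be made on the remaining sites, by the invariance requirement. Let $H_Q$ be the sum of these conditional entropies over all steps.

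Let $T$ be the final record, $n_c$ the number of checks, and $\overline W$ the class of $W$ modulo the vectors $\one_G$ of the checked sets. A last hash of rate $H(\overline W|T)$ identifies the remaining labels. The net number of ebits per copy is
\begin{equation}
N-\Ex n_c-H_Q-H(\overline W|T).
\label{eq:net}
\end{equation}
Given the seed, $T$ is a function of $W$, so the chain rule gives
\[
NH=H_Q+\Gamma+H(\overline W|T)+H(W|\overline W,T).
\]
All labels in the class $\overline W$ produce the same record. The checked sets are disjoint and the sites are independent. Hence, given $(\overline W,T)$, the label $W$ is specified by one independent bit for each check, and this bit is uniform for a balanced set. Thus $H(W|\overline W,T)\ge\Ex n_c-U$, and \eqref{eq:net} is at least $NY$.

It remains to supply the $O(n)$ borrowed ebits. We may assume $Y>0$. Then $\rho$ is entangled, since a separable state cannot give a net gain of ebits, and so it is distillable at some positive rate~\cite{BBPSSW}. Distill the loan once and reuse it for many batches. Its cost is negligible if we first let $n\to\infty$ and then let the number of batches grow.
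\end{proof}

This procedure sends messages both ways. For some plans, Alice's messages can be hidden in the phases of qubits that she has yet to send.

\begin{lemma}\label{lm:back}
Suppose a plan begins with $N'>NH$ fixed, linearly independent queries that involve only $z$, and makes all its checks after all its queries. Then the Pauli channel with Choi state $\rho$ has $\EC_\leftarrow\ge Y$.
\end{lemma}

\begin{proof}
Treat the $N'$ initial queries as one step, and process batches of $n$ copies in a pipeline. In each time slot Alice sends a fresh batch, which takes its first step, and every older unfinished batch takes its next query step. Inductively, both parties know all earlier answers.

Let $a$ be the vector of answers pending in one slot. Its conditional entropy is at most $nH_Q$, and $H_Q\le NH<N'$. Use a single random linear hash $S$ of length $\lceil n(H_Q+\delta)\rceil$, where $0<\delta<N'-H_Q$. With probability tending to one, $Sa$ identifies $a$ and the restriction of $S$ to the $nN'$ fresh answers is onto.

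Breeding would give Alice a string $\alpha$ and Bob the string $\alpha+Sa$. Alice's operations act only on her own halves, so she can obtain $\alpha$ before she sends the fresh batch. She chooses a vector $\xi$ on the fresh sites such that $z\mapsto z+\xi$ would change $Sa$ by $\alpha$. This is possible because the restricted hash is onto and the initial queries are independent. She applies $Z^\xi$ to both halves of the fresh pairs and then sends Bob's halves.

The operator $Z^\xi$ commutes with the Pauli channel. Commuting it through Bob's controlled gates adds $\alpha$ to his outcomes, so he reads $Sa$. What remains on the sites is $Z^\xi\otimes Z^\xi$, which changes no label. Bob decodes $a$ and sends it to Alice.

For the checks and the last hash, Bob sends his outcomes and Alice decodes and corrects. Bob never needs the values $x(G)$. The net yield is again \eqref{eq:net}. Filling and emptying the pipeline wastes a bounded number of batches. Finally $H<N'/N\le1$, so ordinary hashing, with messages from Bob to Alice, supplies the borrowed ebits.
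\end{proof}

\section{Damping-Dephasing Channel}

\subsection{Joint channel and its twirl}

Let $\DC_p(\rho)=(1-p)\rho+pZ\rho Z$ with $0\le p\le1/2$. Let $\AC_g$ have Kraus operators $\dyad00+\sqrt{1-g}\,\dyad11$ and $\sqrt g\,\dyad01$, with $0<g\le1$. The channel of~\cite{SAJS} is $\FC=\DC_p\circ\AC_g$. It multiplies the population of $\ket1$ by $1-g$ and the off-diagonal entries by $c=(1-2p)\sqrt{1-g}$.

Bob can choose a random Pauli operator and tell Alice, who applies it before the channel while he applies it afterwards. The result is a Pauli channel with probabilities $(2-g\pm2c)/4$ for $I$ and $Z$, and $g/4$ for each of $X$ and $Y$.

We denote by $\rho_{s,\ep}$, for $0\le s\le1/2$ and $0<\ep\le1/2$, the following Bell-diagonal state. A site has $x=1$ with probability $\ep$, in which case we call it a \emph{flip} and its bit $z$ is uniform. Otherwise $z=1$ with probability $s$. The twirled channel has Choi state $\rho_{s,\ep}$ with
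\[
\ep=\frac g2,\qquad 1-2s=(1-2p)\frac{\sqrt{1-g}}{1-g/2}.
\]
The last fraction equals $\sqrt{1-g^2/(2-g)^2}$ and lies in $[1-g^2,1]$. Hence, by \eqref{eq:hfacts},
\begin{equation}
p\le s\le p+g^2/2,\qquad h(s)\le h(p)+2g.
\label{eq:sp}
\end{equation}
The entropy of $\rho_{s,\ep}$ satisfies
\begin{equation}
H=h(\ep)+\ep+(1-\ep)h(s)\le h(s)+\ep\log\tfrac1\ep+3\ep .
\label{eq:H}
\end{equation}
Hashing achieves $1-H$ with backward messages only~\cite{BDSW}. We aim to recover the term $\ep\log(1/\ep)$ through $\Gamma$.

\subsection{Gain from an unexpected flip}

Assume $s>0$ and put $r=s/(1-s)\le1$. Suppose site $i$ is the only flip in a checked set $G$, and let $\tau$ be the record before that check. Write $x-e_i$ for $x$ with this flip removed, and define
\begin{equation}
J_i=\log\bigg(|G|\,\frac{\Pr[\tau\mid x]}{\Pr[\tau\mid x-e_i]}\bigg).
\label{eq:J}
\end{equation}
Apart from the factor $|G|$, this measures how much evidence of the flip the record already holds.

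\begin{lemma}\label{lm:gain}
For each $i$, let $\CC_i$ be an event on which $i$ is the only flip in some checked set. Then
\[
\Gamma\ge\sum_i\Ex\Big[\one_{\CC_i}\Big(\log\frac{1-\ep}{\ep}-J_i\Big)\Big].
\]
\end{lemma}

\begin{proof}
Fix a record $\tau$ after which a set $G$ is checked. Conditioning also on the values of $x$ outside $G$ can only lower the entropy of the outcome. Fix those values. Let $A$ be the joint probability of $\tau$, those values, and no flip in $G$. Let $B_i$ be the same probability with $i$ the only flip in $G$, and let $B=\sum_{i\in G}B_i$.

The function $B\log(1+A/B)$ is nondecreasing in both arguments and is at most $(A+B)\,h(B/(A+B))$. The contribution to $\Gamma$ is therefore at least
\[
B\log\Big(1+\frac AB\Big)\ge\sum_{i\in G}B_i\log\Big(1+\frac{A}{|G|B_i}\Big),
\]
where the inequality is Jensen's. Here $A/(|G|B_i)=2^{-J_i}(1-\ep)/\ep$. Every term is nonnegative, so we may restrict to $\CC_i$ and then drop the $1$ inside the logarithm.
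\end{proof}

Say that a vector $u\in\mathbb F_2^N$ \emph{imitates} $i$ if adding $u$ to $z$ changes every query in $\tau$ in the same way as changing $x_i$ does. Then $(x,z)$ produces $\tau$ exactly when $(x-e_i,z+u)$ does, since earlier checks do not involve $i$. Compare the probabilities of $z$ given $x$ and of $z+u$ given $x-e_i$. Their ratio has a factor at most $1/(2s)$ from site $i$, and at most $1/r$ from each other site in the support of $u$. Thus
\begin{equation}
J_i\le\log\frac{|G|}{2s}+|\operatorname{supp}u\setminus\{i\}|\,\log\frac1r .
\label{eq:imitate}
\end{equation}

\section{Entanglement Distillation at Weak Damping}

Our two plans have a common shape. Sites are grouped into \emph{cells} of an even size $b$, and cells into $M$ \emph{columns} of equal size. The cells that occupy the same position in the different columns form a \emph{row}.

The first stage treats the columns identically and independently. Its queries are invariant under $z\mapsto z+\one_B$ for every cell $B$. From their answers it assigns to each cell a \emph{pattern} $\pi\in\mathbb F_2^b$ of weight at most $b/2$. A cell is \emph{clean} if it has no flip and its string of $z$ bits is $\pi$ or the complement of $\pi$. Cells whose pattern has weight $b/2$ are checked on their own. The other cells are \emph{live} and enter the second stage. This stage is the same in both plans, so we describe it first.

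\subsection{Merging stage}

A live cell $B$ with pattern $\pi$ and first site $j$ is a \emph{block of level} $0$. Its \emph{value} is
\[
v_B=z_j+\pi_j+x(B).
\]
Let $K=\lfloor\frac13\log\frac1\ep\rfloor$. In each row, for $k=0,\dots,K-1$, pair the blocks of level $k$ that have the same pattern, in order of position. For each pair $B,B'$, query $v_B+v_{B'}$.
\begin{itemize}
\item If the answer is $1$, check $B\cup B'$.
\item If the answer is $0$, make $B\cup B'$ a block of level $k+1$, with the same pattern and the value
\begin{equation}
v_{B\cup B'}=v_B+x(B\cup B').
\label{eq:value}
\end{equation}
\end{itemize}
A checked set contains either both blocks of a query or neither, so the invariance requirement holds. A block left without a partner is \emph{stranded}. At most a fraction $2^{b+K}/M$ of the sites are stranded, and we take $M$ large enough that this is at most $\ep^2$.

Call a block clean if all its cells are. By induction, every cell of a clean block carries the string $\pi$ if the value is $0$, and its complement if the value is $1$. So in a checked set made of clean cells, exactly half of the sites have $z=1$, and the set is balanced.

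The last term in \eqref{eq:value} has no effect on clean blocks. It makes the value of a block with one flip alternate from level to level, so that such a block soon disagrees with a partner. We say that a flip $i$ is \emph{caught} if it is the only flip in its cell and one of the following holds: its cell is checked on its own, or its block is checked at some level and all its partners up to and including that level were clean. From now on $\CC_i$ is this event.

\begin{lemma}\label{lm:merge}
Suppose that each cell, given that it has any particular live pattern, is unclean with probability at most $\delta$. Condition on the seed and labels of the column of $i$, and suppose that $i$ is the only flip in a live cell. Then:
\begin{enumerate}
\item[(a)] $i$ is neither caught nor stranded with probability at most $4^K\delta+2^{-\lfloor K/2\rfloor}$.
\item[(b)] $i$ is caught at level $k$ with probability $P_k\le2^{-\lfloor k/2\rfloor}$, and $\sum_{k\ge2}P_k\,2^k\log\frac1r\le C$. In particular,
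\begin{equation}
\Ex\big[\one_{\CC_i}\big(\log|G|+|G|\log\tfrac1r\big)\big]\le Cb\big(1+\log\tfrac1r\big).
\label{eq:size}
\end{equation}
\item[(c)] If $i$ is caught in $G$, then some sum of indicator vectors of cells of $G$, when added to $z$, changes every merging query in the same way as changing $x_i$ does.
\end{enumerate}
\end{lemma}

\begin{proof}
Condition also on the patterns in the row of $i$ and on the answers in this row below level $k$. This event is an intersection of events on disjoint groups of columns, one group for each maximal block or checked set. So the partner at level $k$ is independent of the block of $i$. Its law depends only on the row, the pattern and $k$: a block of level $k+1$ is distributed as two independent blocks of level $k$, conditioned to have equal values.

Two i.i.d.\ bits agree with probability at least $1/2$. The probability of being unclean therefore grows by at most a factor $4$ per level, and is at most $4^k\delta$ at level $k$.

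Complementing the $z$ bits of a clean cell preserves its first-stage record. So a clean live cell has value $1$ with odds $r^{b-2|\pi|}\le r^2$. For clean blocks these odds are squared at each level. Hence a clean partner at level $k$ has value $1$ with probability at most $\min\{1/2,\,r^{2^{k+1}}\}$.

Suppose the block of $i$ reaches level $k$ after meeting clean partners with values $V_0,\dots,V_{k-1}$. It holds exactly one flip, so \eqref{eq:value} forces $V_{l+1}=V_l+1$ for $l<k-1$. Two independent bits that are each $1$ with probability at most $1/2$ differ with probability at most $1/2$. This event thus has probability at most $2^{-\lfloor k/2\rfloor}$. Taking $k=K$ and adding $\sum_{k<K}4^k\delta$ proves (a).

For $k\ge2$ one of $V_{k-2},V_{k-1}$ equals $1$, so also $P_k\le2r^{2^{k-1}}$. With $y_k=2^{k-1}\log\frac1r$, the sum in (b) is at most $4\sum_ky_k2^{-y_k}$. This is bounded by an absolute constant because $y_{k+1}=2y_k$. Equation~\eqref{eq:size} follows, as $|G|=b\,2^{k+1}$ at level $k$.

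For (c), the only merging queries that involve $G$ are those that built it. The $z$ part of each is the sum of the first sites of two cells, and these pairs of cells form a spanning tree on the cells of $G$. Any prescribed changes on the edges of a tree can be produced by complementing a suitable set of vertices.
\end{proof}

\begin{lemma}\label{lm:rate}
Suppose that each cell is unclean with probability at most $a\ep$, both unconditionally and given any live pattern. Suppose also that $\Ex[\one_{\CC_i}J_i\mid x_i=1]\le J$ for every site $i$. Then
\[
Y\ge1-h(s)-\ep J-C(a+b)\ep .
\]
\end{lemma}

\begin{proof}
Every unbalanced set contains an unclean cell, so $U\le a\ep N$. A flip shares its cell with another flip with probability at most $b\ep$. At most $\ep^2N$ sites are stranded. By Lemma~\ref{lm:merge}(a) and the choice of $K$,
\[
\sum_i\Pr[\CC_i]\ge\ep N\big(1-b\ep-\ep-a\ep^{1/3}-2\ep^{1/6}\big).
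\]
Since $\ep^{1/6}\log\frac1\ep$ is bounded, Lemma~\ref{lm:gain} gives $\Gamma/N\ge\ep\log\frac1\ep-\ep J-C(a+b)\ep$. Substitute this and \eqref{eq:H} into \eqref{eq:yield}.
\end{proof}

\subsection{Backward only distillation}

The simplest first stage already removes the singular term.

\begin{theorem}\label{th:back}
For every $0<p<1/2$ and $0<g\le1$,
\begin{equation}
\EC_\leftarrow(\FC)\ge1-h(p)-C_p\,g .
\label{eq:back1}
\end{equation}
For $0\le p\le1/10$ and $0<g\le1$, with an absolute constant $C$,
\begin{equation}
\EC_\leftarrow(\FC)\ge1-h(p)-\frac{3g}4\log\frac1{p+g}-Cg .
\label{eq:back2}
\end{equation}
\end{theorem}

\begin{proof}
Choose an even $b$ with $h(p)<1-1/b$. For $p\le1/10$ take $b=2$, which is allowed because $h(1/10)<0.47$. By \eqref{eq:sp} and \eqref{eq:H}, $H<1-1/b$ for $g$ below a positive threshold, which is absolute when $p\le1/10$. Above this threshold the claims hold with large enough constants, as their right sides are then negative.

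Let each column be a single cell. In the first stage, query $z_j+z_{j'}$ for the first site $j$ of the cell and each other site $j'$. The pattern is the lighter of the two strings consistent with the answers, with ties broken by a fixed rule. Run the merging stage and postpone all checks to the end. The plan begins with $N(1-1/b)>NH$ fixed independent queries, so Lemma~\ref{lm:back} applies to the twirled channel.

A cell is clean exactly when it has no flip, and each live pattern has probability at least $p^b$. So we may take $a=bp^{-b}$ in Lemma~\ref{lm:rate}. The first-stage queries involve no $x$ and are unchanged by complementing cells. A caught flip is therefore imitated by $u=0$ if its cell is checked on its own, and otherwise by the vector of Lemma~\ref{lm:merge}(c). By \eqref{eq:imitate}, \eqref{eq:size} and $r\ge s\ge p$, we may take $J=C_p$. Lemma~\ref{lm:rate} and \eqref{eq:sp} give \eqref{eq:back1}.

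Now let $p\le1/10$. If $p<g$, hashing gives \eqref{eq:back2}, so assume $p\ge g$. The only live pattern is $00$. It has probability at least $1/2$, so we may take $a=4$. Given that $i$ is the only flip in its cell, it can be caught in three ways.
\begin{itemize}
\item Its cell is checked on its own. Then $J_i\le\log\frac1s$.
\item It is caught at level $0$. This has probability at most $1/2$, because $z_i$ is uniform. The indicator of its cell imitates it, so $J_i\le1+\log\frac1s+\log\frac1r$.
\item It is caught at a level $k\ge1$. Then $J_i\le\log\frac1s+k+1+2^{k+2}\log\frac1r$. To pass level $0$, either both sites of its cell have $z=1$, or its clean partner has value $1$. Hence $P_1$, averaged over the labels of the cell, is at most $s+r^2\le2r$.
\end{itemize}
The quantity $r\log\frac1r$ is bounded, and Lemma~\ref{lm:merge}(b) controls the levels $k\ge2$. So we may take $J=\frac32\log\frac1s+C$. Since $s\ge(p+g)/2$, Lemma~\ref{lm:rate} gives \eqref{eq:back2}.
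\end{proof}

\subsection{Two-way distillation}

In the last proof, half of the flips were caught by posing as a \emph{pair} of phase errors, at the price $2\log\frac1s$. To reach the optimal price $\log\frac1s$, a flip must pose as a single phase error. We arrange this with a search inside columns of about $1/s$ sites.

Assume $\ep\le s$. Let $b=2$, and let $d\ge0$ be the integer with $1/4<2^ds\le1/2$. A column has $2^d$ cells, placed at the leaves of a complete binary tree whose root has depth $0$. Identify each node $B$ with the set of sites below it, and define queries of \emph{type} $t\in\{0,1\}$ by
\[
q_t(B)=z(B)+t\,x(B).
\]
For each internal node $B$, the seed independently picks a uniform type $t_B$ and a uniform child $B^+$. The other child is $B^-$.

The first stage queries $q_0$ of the root, and then visits the internal nodes in order of depth. To \emph{split} $B$ with type $t$ means to query $q_t(B^+)$.
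\begin{enumerate}
\item If the visited node $B$ has already been split, skip it. Otherwise split it with type $t=t_B$.
\item If the answer is $1$, start a \emph{search} at $D=B^+$. While $D$ is internal, split it with the same type $t$, and move to $D^+$ if the answer is $1$ and to $D^-$ otherwise. On reaching a leaf, check that cell at once. Then resume the visits.
\end{enumerate}
A search maintains $q_t(D)=1$. All ancestors of a split node are split, so every internal node is split exactly once.

Call an $\mathbb F_2$-valued function on nodes \emph{additive} if its value at each split node is the sum of its values at the two children. The \emph{apparent parity} is the additive function that equals the answer at each queried node. A cell receives the pattern $00$ if its apparent parity is $0$, and $01$ otherwise. Cells reached by a search have apparent parity $1$. The other cells of apparent parity $1$ are checked at the end of the stage. The columns are processed one after another, and the merging stage follows.

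If a search ends at the cell of $i$, let $L_i$ be the depth of the node whose visit started that search. Otherwise let $L_i=d$.

\begin{lemma}\label{lm:search}
Let $\theta=\sqrt3/2$, and let $i$ be a flip.
\begin{enumerate}
\item[(a)] $\Pr[L_i\ge\ell\mid x_i=1]\le5\theta^\ell$ for all $\ell\ge0$.
\item[(b)] There is a set $U_i$ of at most $L_i+2$ cells such that changing one $z$ bit in each of them changes every first-stage query in the same way as changing $x_i$ does. A cell with no flip is clean unless it lies in $U_{i'}$ for some flip $i'$.
\item[(c)] If a search ends at the cell of $i$, and $i$ is the only flip there, then
\[
J_i\le\log\tfrac1s+(L_i+1)(L_i+3).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $B_k$ be the node of depth $k$ that contains $i$. It has $2^{d-k+1}$ sites. The probability that one of them other than $i$ has a nonzero label is at most $2^{d-k+1}(s+\ep)\le2^{1-k}$.

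Suppose none has, and let $k\le l<d$. With probability $1/4$, independently for each $l$, the seed satisfies $B_l^+=B_{l+1}$ and $z_i+t_{B_l}=1$. In that case, either an earlier search has passed through $B_l$, or the visit to $B_l$ starts a search. A search ends at a cell with a nonzero label, so either way it ends at the cell of $i$, and $L_i\le l$. Taking $k=\lfloor m/2\rfloor$ for $m<d$ gives
\[
\Pr[L_i>m\mid x_i=1]\le2^{1-\lfloor m/2\rfloor}+(3/4)^{m/2}\le4\theta^m\le5\theta^{m+1}.
\]

(b) Fix the record of the column up to some time. The root and the children of split nodes are \emph{exposed}. The exposed nodes that are not split form the \emph{frontier}, which partitions the column. Let $\Delta_i$ be the additive function on exposed nodes that equals $t\,\one[i\in B]$ at each node $B$ queried with type $t$. An additive function is determined by its values at the queried nodes, so
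\begin{equation}
\text{apparent parity of }B=z(B)+\sum_{i'}x_{i'}\Delta_{i'}(B).
\label{eq:apparent}
\end{equation}

Call a node \emph{stray} if it does not contain $i$ but has $\Delta_i=1$. The identity $\Delta_i(D)=t\,\one[i\in D]$ holds at the starting node of a search of type $t$. By induction and additivity, it holds at both children of every node that this search splits. Hence
\begin{equation}
\text{the parent of a stray node was split at its own visit, and not in a search.}
\label{eq:stray}
\end{equation}

Splitting a node $D$ that does not contain $i$ gives $\Delta_i(D^+)=0$ and $\Delta_i(D^-)=\Delta_i(D)$. This preserves the number of stray nodes in the frontier. Splitting a node $B_k$ adds at most one, and by \eqref{eq:stray} it adds none if $k>L_i$. So the frontier never has more than $L_i+1$ stray nodes.

At the end of the stage, let $U_i$ be the set of cells with $\Delta_i=1$. These are the stray cells and possibly the cell of $i$. The first claim follows from additivity and the second from \eqref{eq:apparent}.

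(c) Put $\ell=L_i$ and consider the record just before the check. Given $x$ and the seed, the query answers in this column amount to prescribing $z(B)$ for each frontier node $B$, through \eqref{eq:apparent}. These parities are independent. Passing from $x$ to $x-e_i$ affects only the factors belonging to the cell of $i$ and to the stray nodes.

For the cell of $i$, the prescribed parity has probability $1/2$ under $x$, and at least $2s(1-s)\ge s$ under $x-e_i$.

No node deeper than $\ell$ has been visited yet. By \eqref{eq:stray}, each stray node has depth at most $\ell+1$, and so has $n\ge2^{d-\ell}$ sites. Then $2sn>2^{-\ell-1}$. Whatever flips the node contains, each of its two parities has probability at least
\[
\tfrac12\big(1-(1-2s)^n\big)\ge\tfrac12\big(1-\exp(-2^{-\ell-1})\big)\ge2^{-\ell-3}.
\]
There are at most $\ell+1$ stray nodes in the frontier, so the ratio in \eqref{eq:J} is at most $2^{(\ell+1)(\ell+3)}/(2s)$. Finally $|G|=2$.
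\end{proof}

\begin{lemma}\label{lm:two}
For all $0\le s\le1/2$ and $0<\ep\le1/2$,
\[
E_D(\rho_{s,\ep})\ge1-h(s)-\ep\log\frac1{s+\ep}-C\ep .
\]
\end{lemma}

\begin{proof}
For $s<\ep$ this follows from hashing and \eqref{eq:H}. If $\ep$ exceeds a fixed positive number, the right side is negative for large $C$. So assume that $\ep\le s$ and that $\ep$ is below a small absolute constant. We verify the hypotheses of Lemma~\ref{lm:rate} for the plan above.

By Lemma~\ref{lm:search}(a,b), a column has on average at most $C\ep\,2^d$ unclean cells. The queries made do not depend on the order of visits within one depth. The law of the seed and labels is invariant under the symmetries of the tree. Hence each cell is unclean with the same probability, which is at most $C\ep$. Its true parity is even with probability at least $1/2$, so it is live with probability at least $1/2-C\ep\ge1/4$. We may therefore take $a=C$.

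Next consider a caught flip $i$ whose cell was not reached by a search, so that $L_i=d$. Let $u_1$ mark the \emph{second} site of each cell of $U_i$. Let $u_2$ be the vector of Lemma~\ref{lm:merge}(c), or zero if the cell of $i$ is checked on its own. The merging queries of all rows ignore $u_1$, since they use the $z$ bits of first sites only. The first-stage queries ignore $u_2$. So $u_1+u_2$ imitates $i$, and \eqref{eq:imitate} gives
\[
J_i\le\log\tfrac1s+\log|G|+(d+2+|G|)\log\tfrac1r .
\]
Here $\log\frac1r\le\log\frac1s<d+2$. The event that no search reaches the cell of $i$ depends only on its column, and has probability at most $5\theta^d$ given $x_i=1$. We apply \eqref{eq:size} on this event and Lemma~\ref{lm:search}(c) off it:
\[
\Ex[\one_{\CC_i}J_i\mid x_i=1]\le\log\tfrac1s+5\sum_{\ell\ge0}\theta^\ell(\ell+1)(\ell+3)+C\theta^d(d+2)^2\le\log\tfrac1s+C .
\]
Since $s\ge(s+\ep)/2$, Lemmas~\ref{lm:rate} and~\ref{lm:plan} complete the proof.
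\end{proof}

\section{Evaluation of the Results}

We compare these rates with the following bound of Pirandola~\cite[Eqs.~(10)--(16)]{PirB}, which builds on~\cite{PirA}. For $0\le\mu,\gamma\le1$ and $0\le p'\le1/2$,
\begin{equation}
\EC_\leftrightarrow\big(\mu\AC_\gamma+(1-\mu)\DC_{p'}\big)\le\max_{0\le u\le1}\big[\mu f_\gamma(u)+(1-\mu)j_{p'}(u)\big].
\label{eq:pir}
\end{equation}
Here $f_\gamma(u)=h((1-\gamma)u)-u\,h(\gamma)$, and $j_{p'}(u)\le1-h(p')$ is the coherent information of $\DC_{p'}$ at the input $\operatorname{diag}(1-u,u)$.

\begin{theorem}\label{th:main}
There is an absolute constant $C$ such that \eqref{eq:main} holds for all $0\le p\le1/2$ and $0<g\le1$.
\end{theorem}

\begin{proof}
The lower bound follows from Lemma~\ref{lm:two}, \eqref{eq:sp} and $s+\ep\ge(p+g)/2$.

For the upper bound, put $w=p+g/2$. If $w>1/4$, then $\EC_\leftrightarrow(\FC)\le\EC_\leftrightarrow(\DC_p)=1-h(p)$ suffices. So assume $w\le1/4$. By concavity,
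\[
h(w)-h(p)\ge\frac g2\log\frac{1-w}{w}\ge\frac g2\Big(\log\frac1{p+g}-1\Big),
\]
and it is enough to show $\EC_\leftrightarrow(\FC)\le1-h(w)+4g$. Using $\ln\cosh y\le y^2/2$ and \eqref{eq:hfacts},
\begin{align}
f_\gamma(u)&\le\max_{0\le y\le1}\,[h(y)-y\,h(\gamma)]=\log\big(1+2^{-h(\gamma)}\big)\nonumber\\
&\le1-\tfrac12h(\gamma)+\tfrac{\ln2}{8}h(\gamma)^2\le1-h(\gamma/2)+2\gamma .
\label{eq:f}
\end{align}
If $p\le g^2$, then $h(w)\le h(g/2)+2g$. The claim follows from $\EC_\leftrightarrow(\FC)\le\EC_\leftrightarrow(\AC_g)$ and \eqref{eq:f}.

If $p>g^2$, then $p>gw$, because $g\le1/2$. Take $\gamma=2w$ and $\mu=g/(2w)$, and define $p'\in[0,w]$ by $(1-\mu)p'=p-gw$. The mixture in \eqref{eq:pir} has damping probability $g$, and it multiplies off-diagonal entries by
\[
1-\frac{g}{1+\sqrt{1-2w}}-2(p-gw)\ \ge\ 1-\frac g2-2p+gw\ \ge\ (1-2p)\Big(1-\frac g2\Big)\ \ge\ c .
\]
Bob can turn it into $\FC$ by adding dephasing, so \eqref{eq:pir} bounds $\EC_\leftrightarrow(\FC)$. By concavity, $(1-\mu)h(p')\ge(1-\mu)(p'/w)h(w)=(1-\mu-g)h(w)$. Together with \eqref{eq:f}, this gives $\EC_\leftrightarrow(\FC)\le1-h(w)+3g$.
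\end{proof}

The same protocol applies to any Pauli noise.

\begin{theorem}\label{th:bell}
Let $\rho$ be a two-qubit Bell-diagonal state with eigenvalues $\lambda_1\ge\lambda_2\ge\lambda_3\ge\lambda_4$, where $\lambda_1\ge1/2$. Then, with an absolute constant $C$,
\[
1-h(\lambda_1)-C(\lambda_3+\lambda_4)\le E_D(\rho)\le1-h(\lambda_1).
\]
\end{theorem}

\begin{proof}
The upper bound is that of Rains~\cite{Rains}. For the lower bound put $\ep=\lambda_3+\lambda_4$ and $s=\lambda_2/(1-\ep)$. If $\ep=0$, use hashing. Otherwise recall that local unitaries permute the Bell states arbitrarily. Give $\lambda_1$ and $\lambda_2$ the labels $(0,0)$ and $(0,1)$, and exchange the other two labels with probability $1/2$. This produces $\rho_{s,\ep}$. Since $1-\lambda_1=s+\ep(1-s)\le1/2$, concavity gives
\[
h(\lambda_1)-h(s)\ge\ep(1-s)\Big(\log\frac1{s+\ep}-1\Big)\ge\ep\log\frac1{s+\ep}-2\ep .
\]
Now apply Lemma~\ref{lm:two}.
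\end{proof}

Hashing misses the Rains bound by at least $\ep\log(1+\lambda_2/\ep)$, with $\ep=\lambda_3+\lambda_4$. Theorem~\ref{th:bell} removes the logarithm, and shows that for two-way distillation the gap found in~\cite{BPb} is at most linear in $\ep$.

Finally we compare with the backward rates of~\cite{SAJS}. Their parity-check protocol yields $\frac{1-g}2[1-h(2p(1-p))]$, which is at most half of $1-h(p)$. Their reverse coherent information obeys \eqref{eq:introRCI}, as shown in App.~\ref{app:rci}. Both capacities are at most $1-h(p)$, so Theorem~\ref{th:back} gives, for each fixed $0<p<1/2$,
\[
\lim_{g\to0}\frac{\EC_\leftarrow(\FC)-I_r(\FC)}{g\log(1/g)}
=\lim_{g\to0}\frac{\EC_\leftrightarrow(\FC)-I_r(\FC)}{g\log(1/g)}=\frac12 .
\]

\section{Discussion}

Hashing pays about $\log(1/g)$ ebits to locate each damping event. Our two-way protocol lets the event pass for a phase error, which costs only about $\log(1/p)$ to locate, and then identifies it with a check that dephasing has already paid for. By Theorem~\ref{th:main}, no protocol can save more than a bounded number of further ebits per damping event.

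In the parametrization of~\cite{SAJS} by a storage time $t$ and decay times $T_1$ and $T_2$, the sum $p+g$ is within constant factors of $t/T_2$ whenever $t\le T_2$. In that range,
\[
\EC_\leftrightarrow(\FC)=1-h(p)-\frac g2\log\frac{T_2}t+O(g),
\]
whereas the hashing rate has $T_1$ inside the logarithm. Theorems~\ref{th:back} and~\ref{th:main} also hold for damping at any temperature. The thermal channel is a mixture of $\FC$ and its conjugate by $X$, so it can be simulated with $\FC$ and has the same twirl.

We have not optimized the constants, and we claim no improvement at any particular moderate value of $g$. The exact term linear in $g$ remains open. For backward communication and $g\ll p\ll1$, our bounds place the coefficient of $g\log(1/p)$ between $1/2$ and $3/4$. Closing this interval would show whether forward messages help at leading order when backward messages are already free.

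\appendix

\section{Reverse coherent information at weak damping}
\label{app:rci}

We prove \eqref{eq:introRCI} for fixed $0<p<1/2$, with an implied constant that depends on $p$.

\begin{proof}
The reverse coherent information at an input is the entropy of that input minus the joint entropy of the reference and the output. It is maximized at a diagonal input $\operatorname{diag}(1-u,u)$~\cite{SAJS}. For such an input, the joint state is an orthogonal mixture of $\dyad{10}{10}$, with weight $gu$, and a dephased pure state with population $u'=(1-g)u/(1-gu)\le u$. Its entropy is $h(gu)+(1-gu)[h(u')-j_p(u')]$. The identity $h(u)+u\,h(g)=h(gu)+(1-gu)h(u')$ then gives
\begin{equation}
I_r(\FC)=\max_{0\le u\le1}\big[(1-gu)\,j_p(u')-u\,h(g)\big].
\label{eq:rci}
\end{equation}
We may assume $g<1$. At $u=1/(2-g)$ we have $u'=1/2$, so $I_r(\FC)\ge1-h(p)-\frac12h(g)-2g$.

For the other direction, put $\lambda=1-2p$ and $m=1-2u'$. Then
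\begin{align*}
j_p(u')&=h(u')-h\Big(\tfrac12-\tfrac12\sqrt{\lambda^2+(1-\lambda^2)m^2}\Big)\\
&=1-h(p)-\frac{m^2}{2\ln2}\Big(1-\frac{1-\lambda^2}{\lambda}\operatorname{artanh}\lambda\Big)+O(m^4).
\end{align*}
The last bracket is positive, because $\operatorname{artanh}\lambda<\lambda/(1-\lambda^2)$. The function $j_p$ is concave, since $\DC_p$ is degradable, and it vanishes at $0$ and $1$. Hence $0\le j_p(u')\le1-h(p)-\kappa(u'-\frac12)^2$ on $[0,1]$, for some $\kappa>0$ depending on $p$. Substituting this and $u\ge u'$ into \eqref{eq:rci},
\[
I_r(\FC)\le1-h(p)-\frac{h(g)}2+\frac{h(g)^2}{4\kappa}\le1-h(p)-\frac{h(g)}2+\frac g\kappa .
\]
Since $h(g)=g\log\frac1g+O(g)$, the two bounds give \eqref{eq:introRCI}.
\end{proof}

\end{document}
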